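\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hmu}{\hat{\mu}}

\title{A short proof of consistency for density estimation from an individual sequence under known variation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nobel, Morvai and Kulkarni showed that an adaptive histogram recovers, in $L_1$, the limiting density of an individual numerical sequence, provided that this density exists and that a bound on its variation over each interval $[-i,i)$ is known. This note gives a short, elementary proof of their theorem, for the same estimate and under the same hypotheses. The proof consists of two averaging inequalities, both derived directly from the definition of variation. A short proof is also given of their complementary result, that no scheme is consistent for all sequences whose limiting density is known only to be supported on $[0,1]$ and of finite variation.
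\end{abstract}

\section{Introduction}

How much must be known about a sample in order to recover the density behind it? For independent, identically distributed observations, suitable histogram and kernel estimates are $L_1$ consistent whatever the density may be; see Devroye and Gy\"orfi \cite{DG}. Ergodicity is not an adequate substitute for independence. Gy\"orfi and Lugosi \cite{GL} showed that kernel estimates can fail for an ergodic sample, and Adams and Nobel \cite{AN} proved that every procedure fails for some stationary ergodic process having a marginal density.

Nobel, Morvai and Kulkarni \cite{NMK} found that prior information about the density can take the place of all stochastic assumptions. They considered a fixed sequence whose relative frequencies on intervals converge to the integrals of a density $f$. Given bounds on the variation of $f$ over the intervals $[-i,i)$, they constructed a histogram that converges to $f$ in $L_1$. Morvai, Kulkarni and Nobel \cite{MKN} adapted the argument to regression. These two papers are the closest earlier work, and we know of no later simplification of their method.

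The proof in \cite{NMK} first shows that the selected cell width tends to zero, by writing $f$ as a difference of monotone functions. It then sets a threshold for the pointwise error and singles out the cells in which the threshold is exceeded. The oscillation of the error on these cells is bounded from below in order to count them, the size of the error on them is bounded from above, and the threshold is balanced against the cell width.

In the proof given here there is no monotone decomposition, no error threshold and no classification of cells. The cell width tends to zero because the mean values of $f$ on the cells are obtained by averaging its values over the translates of a single grid. The error is then bounded on every cell by its mean plus its variation, and these bounds are added.

The tools are classical, and the contribution of this note is the shorter argument that they yield. That averaging over cells does not increase variation was used by Li \cite{Li} in his work on Ulam's conjecture. The bound on each cell is an elementary form of Poincar\'e's inequality, familiar from compactness proofs for functions of bounded variation. Passing to the positive part of the error is a device of Scheff\'e \cite{Sch}. The general principle that regularity strengthens weak convergence to convergence of densities appears in Boos \cite{Boos} and Sweeting \cite{Swe}, and recently in Mynbaev and Martins-Filho \cite{MM}. None of these results is assumed below: the inequalities that are needed are proved where they occur.

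\section{The Deterministic Setting}

The notation follows \cite{NMK}. For a probability density $f$ on $\R$ and a real sequence $\bx=(x_1,x_2,\ldots)$, put
\[
\mu_f(A)=\int_A f\,dx, \qquad
\hmu_n(A)=\frac1n\sum_{i=1}^n I\{x_i\in A\}.
\]
Write $\bx\in\Omega(f)$, and call $f$ the {\em limiting density} of $\bx$, if $\hmu_n(A)\to\mu_f(A)$ for all intervals $A$. Changing finitely many terms of $\bx$ does not affect this property. It is linked to the stochastic setting by the following standard fact.

\begin{prop}\label{birk}
Almost every trajectory of a stationary ergodic process with marginal density $f$ lies in $\Omega(f)$.
\end{prop}

Indeed, the ergodic theorem gives almost sure convergence of the frequencies of all half-lines with rational endpoints. Monotonicity, and the continuity of the distribution function of $f$, extend this to all intervals.

An {\em estimation scheme} is a sequence of Borel maps $\phi_n:\R\times\R^n\to\R$. It is {\em $L_1$ consistent} for a family $\F$ of densities if
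\[
\int|\phi_n(x:x_1,\ldots,x_n)-f(x)|\,dx\to0
\quad\mbox{for all } f\in\F \mbox{ and all } \bx\in\Omega(f).
\]
The data $x_1,\ldots,x_n$ will usually be omitted from the notation.

The variation of a function $h$ on an interval $A$ is
\[
V(h:A)=\sup\sum_{j=1}^m|h(t_j)-h(t_{j-1})|,
\]
where $t_0<\cdots<t_m$ ranges over the finite increasing sequences in $A$. We abbreviate $V(h:[a,b))$ to $V(h:a,b)$. By the triangle inequality, $V$ is subadditive in $h$. By concatenating sequences, the variations on disjoint subintervals of $A$ sum to at most $V(h:A)$. For a nondecreasing $\alpha:\Z^+\to(0,\infty)$, the family $\F(\alpha)$ consists of the densities with $V(f:-i,i)<\alpha(i)$ for every $i\ge1$.

The scheme of \cite{NMK} is defined as follows. Let $\pi_k$ be the partition of $\R$ with cells $A_{k,j}=[j2^{-k},(j+1)2^{-k})$, $j\in\Z$, and form the histograms
\begin{equation}\label{hist}
\hh_{n,k}(x)=2^k\hmu_n(A_{k,j}), \qquad x\in A_{k,j}.
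\end{equation}
Fix any positive integers $b_n\to\infty$, and set
\begin{equation}\label{index}
k_n=\max\{1\le k\le b_n : V(\hh_{n,k}:-i,i)<4\alpha(i)
\mbox{ for } 1\le i\le k\},
\end{equation}
\begin{equation}\label{est}
\phi_n^*=\hh_{n,k_n}.
\end{equation}
When the set in (\ref{index}) is empty, take $k_n=0$ and $\phi_n^*\equiv0$.

\begin{thm}[Nobel, Morvai and Kulkarni]\label{thm1}
Let $\alpha:\Z^+\to(0,\infty)$ be nondecreasing. If $f\in\F(\alpha)$ and $\bx\in\Omega(f)$, then the estimates (\ref{hist})--(\ref{est}) satisfy $\int|\phi_n^*-f|\,dx\to0$.
\end{thm}

Together with Proposition \ref{birk}, this gives the stochastic form of the result.

\begin{cor}
If the data come from a stationary ergodic process with marginal density $f\in\F(\alpha)$, then $\int|\phi_n^*-f|\,dx\to0$ almost surely.
\end{cor}

The scheme depends on $\alpha$. The second theorem of \cite{NMK} shows that finiteness of the variation, without a known bound, does not suffice.

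\begin{thm}[Nobel, Morvai and Kulkarni]\label{thm2}
No estimation scheme is $L_1$ consistent for the family of all densities $f$ that are supported on $[0,1]$ and satisfy $V(f:0,1)<\infty$.
\end{thm}

Sections \ref{PT1} and \ref{PT2} contain the proofs, which are independent of one another.

\section{Proof of Theorem \ref{thm1}}\label{PT1}

Throughout this section $f\in\F(\alpha)$ and $\bx\in\Omega(f)$.

\begin{lem}\label{grow}
$k_n\to\infty$.
\end{lem}

\noindent{\bf Proof:}
Fix $k$ and $1\le i\le k$. As $n\to\infty$, the value of $\hh_{n,k}$ on $A_{k,j}$ tends to
\[
2^k\mu_f(A_{k,j})=\int_0^1 f\Big(\frac{j+t}{2^k}\Big)\,dt .
\]
The variation of $\hh_{n,k}$ on $[-i,i)$ is the sum of the absolute differences between its values on adjacent cells. Hence
\[
\lim_{n\to\infty}V(\hh_{n,k}:-i,i)
\le\int_0^1\sum_{j=-i2^k}^{i2^k-2}
\Big|f\Big(\frac{j+1+t}{2^k}\Big)-f\Big(\frac{j+t}{2^k}\Big)\Big|\,dt .
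\]
For each $t\in[0,1)$ the integrand is one of the sums that define $V(f:-i,i)$, so the limit is less than $\alpha(i)$. Since $b_n\to\infty$, the index $k$ belongs to the set in (\ref{index}) for all large $n$. $\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm1}:}
Fix integers $K,L\ge1$, take $n$ so large that $k_n\ge\max\{K,L\}$, and put $g_n=f-\phi_n^*$. Since $k_n\ge L$, we have $V(g_n:-L,L)<5\alpha(L)$. Since $\pi_{k_n}$ refines $\pi_K$, we have $\int_A g_n\,dx=\mu_f(A)-\hmu_n(A)$ for $A\in\pi_K$.

Let $A$ be one of the finitely many cells of $\pi_K$ in $[-L,L)$. For $x,y\in A$ one has $g_n(x)\le g_n(y)+V(g_n:A)$. Averaging over $y$ shows that the positive part of $g_n$ satisfies
\[
g_n^+(x)\le 2^K|\mu_f(A)-\hmu_n(A)|+V(g_n:A), \qquad x\in A .
\]
Integrate this over $A$, sum over the cells, and use $g_n^+\le f$ outside $[-L,L)$. As $f$ and $\phi_n^*$ both integrate to one, the result is
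\begin{align*}
\frac12\int|g_n|\,dx&=\int g_n^+\,dx\\
&\le\sum_{\substack{A\in\pi_K\\ A\subseteq[-L,L)}}|\mu_f(A)-\hmu_n(A)|
+\frac{5\alpha(L)}{2^K}+\int_{|x|\ge L}f\,dx .
\end{align*}
The finite sum tends to zero as $n\to\infty$, because $\bx\in\Omega(f)$. Take the upper limit in $n$, then let $K\to\infty$, and finally let $L\to\infty$. $\Box$

\bigskip

\noindent{\bf Remark:}
The same proof applies when the factor $4$ in (\ref{index}) is replaced by any constant $c\ge1$. The factor $5$ then becomes $c+1$.

\section{Proof of Theorem \ref{thm2}}\label{PT2}

As in \cite{NMK}, a given scheme is defeated by successive blocks of data that follow finer and finer Rademacher densities. Here all the blocks are perturbations of one uniformly distributed sequence. This removes the need for the Glivenko--Cantelli theorem and for estimates of the frequencies partway through a block. The stability of uniform distribution under vanishing perturbations is classical (see Kuipers and Niederreiter \cite[Chapter 1]{KN}), and is verified below.

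\bigskip

\noindent{\bf Proof of Theorem \ref{thm2}:}
Let $h_0$ be the indicator of $[0,1)$. Fix $(u_1,u_2,\ldots)\in\Omega(h_0)$ with every $u_i\in[0,1)$; by Proposition \ref{birk}, almost every i.i.d.\ uniform sample will do. For $k\ge1$, let $T_k$ compress each cell of $\pi_k$ in $[0,1)$ onto its left half:
\[
T_k(u)=\tfrac12(u+j2^{-k}), \qquad u\in A_{k,j},\quad 0\le j<2^k .
\]
Then $|T_k(u)-u|\le2^{-k}$. The map $T_k$ carries the uniform distribution to the distribution whose density $h_k$ equals $2$ on these left halves and $0$ elsewhere. Each $h_k$ has finite variation, and $\int|h_k-h_0|\,dx=1$. As $T_k$ is increasing, preimages of intervals are intervals, and so $(T_k(u_i))_{i\ge1}\in\Omega(h_k)$.

Suppose that $\{\phi_n\}$ is consistent for $\{h_0,h_1,\ldots\}$. Define $\bx$ and $0=n_0<n_1<\cdots$ recursively by setting
\[
x_i=T_k(u_i)\quad\mbox{for } n_{k-1}<i\le n_k,
\]
where $n_k$ is chosen so that
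\[
\int|\phi_{n_k}(x:x_1,\ldots,x_{n_k})-h_k(x)|\,dx\le\tfrac12 .
\]
Such an $n_k$ exists, since continuing the $k$th block forever would produce a sequence in $\Omega(h_k)$. By the triangle inequality, $\int|\phi_{n_k}-h_0|\,dx\ge1/2$ for every $k\ge1$.

On the other hand, $x_i-u_i\to0$. Thus for $t\in\R$, $\epsilon>0$ and all large $i$,
\[
I\{u_i\le t-\epsilon\}\le I\{x_i<t\}\le I\{x_i\le t\}\le I\{u_i\le t+\epsilon\}.
\]
Average over $i\le n$, let $n\to\infty$, and then let $\epsilon\to0$. This gives $\hmu_n(A)\to\mu_{h_0}(A)$ for $A=(-\infty,t)$ and $A=(-\infty,t]$, and hence for every interval. Therefore $\bx\in\Omega(h_0)$, and consistency forces $\int|\phi_n-h_0|\,dx\to0$, a contradiction. $\Box$

\begin{thebibliography}{99}\small

\bibitem{AN} T.~M. Adams and A.~B. Nobel.
On density estimation from ergodic processes.
{\em Ann. Probab.}, 26:794--804, 1998.

\bibitem{Boos} D.~D. Boos.
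A converse to Scheff\'e's theorem.
{\em Ann. Statist.}, 13:423--427, 1985.

\bibitem{DG} L.~Devroye and L.~Gy\"orfi.
{\em Nonparametric Density Estimation: The $L_1$ View}.
Wiley, New York, 1985.

\bibitem{GL} L.~Gy\"orfi and G.~Lugosi.
Kernel density estimation from ergodic sample is not universally consistent.
{\em Comput. Statist. Data Anal.}, 14:437--442, 1992.

\bibitem{KN} L.~Kuipers and H.~Niederreiter.
{\em Uniform Distribution of Sequences}.
Wiley, New York, 1974.

\bibitem{Li} T.~Y. Li.
Finite approximation for the Frobenius--Perron operator. A solution to Ulam's conjecture.
{\em J. Approx. Theory}, 17:177--186, 1976.

\bibitem{MKN} G.~Morvai, S.~R. Kulkarni and A.~B. Nobel.
Regression estimation from an individual stable sequence.
{\em Statistics}, 33:99--118, 1999. arXiv:0710.2496.

\bibitem{MM} K.~Mynbaev and C.~Martins-Filho.
On the equivalence of weak and strong convergences of densities.
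Preprint, July 2026.

\bibitem{NMK} A.~B. Nobel, G.~Morvai and S.~R. Kulkarni.
Density estimation from an individual numerical sequence.
{\em IEEE Trans. Inform. Theory}, 44:537--541, 1998. arXiv:0710.2500.

\bibitem{Sch} H.~Scheff\'e.
A useful convergence theorem for probability distributions.
{\em Ann. Math. Statist.}, 18:434--438, 1947.

\bibitem{Swe} T.~J. Sweeting.
On a converse to Scheff\'e's theorem.
{\em Ann. Statist.}, 14:1252--1256, 1986.

\end{thebibliography}

\end{document}
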